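\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\cL}{\mathcal L}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{\LARGE\bf Safe Navigation along Nearly Shortest Paths\\ using Density Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct density functions whose gradient flow navigates along nearly shortest paths. The robot is a single integrator in a bounded workspace in $\R^n$, $n\ge2$, and the unsafe set is an arbitrary known closed set. For every $\eps>0$, we obtain a smooth density on the component of the free space that contains the target. All trajectories are safe, almost all converge to the target, and every trajectory has length at most $1+\eps$ times the geodesic distance from its initial state to the target. In a polyhedral environment, the density has $O(\eps^{1-n})$ terms and $O(\eps^{1-n})$ critical points in that component. The number of critical points is of optimal order whenever the geodesic distance of the polyhedral environment is nondifferentiable at some point other than the target. In that case, every locally Lipschitz feedback with these guarantees has at least $c\eps^{1-n}$ equilibria for small $\eps$.
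\end{abstract}

\section{INTRODUCTION}

An autonomous robot should reach its target without collisions and without needless detours. When planning is separated from control, the planner is responsible for path length, and asymptotically optimal sampling-based planners are available \cite{karaman}. Their output is a path, which a second layer must track safely. It is natural to ask for one smooth feedback that provides safety, convergence, and short paths together.

Navigation functions (NFs) provide the first two properties. They exist on every compact connected smooth manifold with boundary \cite{kr}. Constructions are known for sphere worlds \cite{kr}, sufficiently curved convex obstacles \cite{paternain}, and topologically complex three-dimensional workspaces \cite{loizou}. Harmonic potentials \cite{connolly} and vector fields on cell decompositions \cite{lindemann} also avoid spurious attractors. Rifford \cite{rifford} obtained smooth almost globally stabilizing feedback for asymptotically controllable driftless systems.

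Path quality has been addressed through screened Poisson potentials \cite{muchacho}, quasi-optimal feedback among convex obstacles \cite{cheniouni}, and vector fields of reduced curvature \cite{amiri}. To our knowledge, these methods do not guarantee a length ratio close to one uniformly over initial states in a general environment. The closest uniform result is due to Ancona and Bressan \cite{ancona}. They construct nearly time-optimal patchy feedback for general nonlinear systems, but that feedback is discontinuous. Smoothing a discontinuity creates trajectories that slide along the former switching surface, and an open set of initial states can then take a long detour.

A dual approach uses the density functions of Rantzer \cite{rantzer}. Zheng, Narayanan, and Vaidya \cite{zheng} proposed the analytical density $\rho=\prod_k\Psi_k/V^\alpha$, where $\Psi_k$ encodes an obstacle and $V(x)=|x|^2$. Their main theorem asserts that, under bounds on these functions, $\dot x=\nabla\rho$ is safe and convergent from almost every (a.e.) state of an initial set. Later work treats moving obstacles \cite{dynamic}, systems with drift \cite{cdf}, and multi-robot transport \cite{sahoo}. The theorem of \cite{zheng} gives no bound on path length.

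Our main contribution is to strengthen that theorem to near-optimal navigation. We keep the gradient law and the divergence inequality of \cite{zheng}, and replace the single product by a sum of products. For an arbitrary closed unsafe set in a bounded workspace, \emph{every} trajectory in the free component of the target is safe and has length at most $1+\eps$ times the geodesic distance. We also determine the price of this guarantee in polyhedral environments whose geodesic distance has a ridge: the least possible number of equilibria is $\Theta(\eps^{1-n})$.

The proof uses several earlier ideas. Prioritized regions come from sequential composition \cite{burridge} and patchy feedback \cite{ancona}. Chains of bumps with widely separated weights are a known way to build subharmonic functions \cite{demailly}. Convexity of path length along a fixed sequence of convex sets underlies \cite{marcucci}. Our Lemma~\ref{lem:talweg} is the talweg estimate of D'Acunto and Kurdyka \cite{dacunto}. The new step is to leave gaps where sliding would occur, and to fill them so that every trajectory is captured within a short distance.

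Section~\ref{sec:problem} states the problem and Section~\ref{sec:construction} describes the density. Section~\ref{sec:main} contains the main results, Section~\ref{sec:applications} gives applications, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Notations and Problem Statement}\label{sec:problem}

\noindent{\bf Notations}: We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for an open ball, $B_r=B(0,r)$, and $\mathcal H^s$ for Hausdorff measure. Smooth means $C^\infty$. The workspace is $X\subset\R^n$, the unsafe set is $X_u$, and the target is the origin.

\begin{assumption}\label{ass}
We have $n\ge2$, $X$ is bounded and open, $X_u$ is closed, and $0\in X\setminus X_u$.
\end{assumption}

Let $\Omega$ be the component of $X\setminus X_u$ containing the origin. It is exactly the set of states that can reach the target safely. The \emph{geodesic distance} $d(x)$ is the infimum of the lengths of paths in $\Omega$ from $x$ to $0$. The \emph{ridge} $\Sigma$ is the set of points of $\Omega\setminus\{0\}$ where $d$ is not differentiable. The environment is \emph{polyhedral} if $X$ is an open convex polytope and $X_u$ is a finite union of closed convex polyhedra, which may overlap. In that case $\Omega$ is a finite union of open convex polytopes.

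\begin{problem}[Near-optimal a.e. navigation]\label{prob}
Given $\eps>0$, find a feedback $u=k(x)$ for
\begin{equation}
\dot x=u,
\end{equation}
locally Lipschitz on $\Omega\setminus\{0\}$, such that for a.e. $x\in\Omega$ the trajectory from $x$ stays in $\Omega$, tends to the origin, and has length at most $(1+\eps)d(x)$.
\end{problem}

\section{Construction of Density Function}\label{sec:construction}

As in \cite{zheng}, let $f(\tau)=\exp(-1/\tau)$ for $\tau>0$ and $f(\tau)=0$ otherwise. A \emph{bump} is a function of the form
\begin{equation}\label{eq:bump}
\psi(x)=c\exp(-\alpha W(x))\prod_{l=1}^{L}f(b_l(x)),\qquad c,\alpha>0,
\end{equation}
on an open semialgebraic set $D$, extended by zero. Here $W$ and the $b_l$ are smooth and semialgebraic on $D$, $\nabla b_l\ne0$ wherever $b_l=0$, and $\{x\in D:b_l(x)\ge0\text{ for all }l\}$ is compact. A bump is smooth on $\R^n$, and all its derivatives vanish on its zero set. Our density is a sum of bumps of three kinds.

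\emph{The root.} Fix $\delta>0$ with $\bar B_{2\delta}\subset\Omega$, and set
\begin{equation}\label{eq:root}
\psi_0(x)=\exp(-\alpha|x|^2)f(4\delta^2-|x|^2).
\end{equation}

\emph{Beams.} Let $\Omega'=Q_1\cup\dots\cup Q_M\subset\Omega$ be a connected union of open convex polytopes containing $B_{2\delta}$. Let $d'$ be its geodesic distance to $0$, and fix a mesh size $h>0$.

A \emph{route} is a sequence $\sigma=(a_1,\dots,a_l)$ of distinct indices such that $0\in Q_{a_1}$ and consecutive polytopes intersect. If $l=1$, set $G_\sigma=\{0\}$ and $W_\sigma(x)=|x|$. If $l>1$, let $\sigma^-$ be $\sigma$ without its last index. Choose a homothetic copy $G_\sigma$ of $\overline{Q_{a_{l-1}}\cap Q_{a_l}}$ that lies in $Q_{a_{l-1}}\cap Q_{a_l}$ and is within distance $h/(4M)$ of each of its points. Set
\begin{equation}\label{eq:W}
W_\sigma(x)=\min_{y\in G_\sigma}\{W_{\sigma^-}(y)+|x-y|\}.
\end{equation}
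The region where the route is nearly optimal is the open set
\begin{equation}\label{eq:P}
P_\sigma=\{x\in Q_{a_l}:W_\sigma(x)<d'(x)+h\}.
\end{equation}
Outside $G_\sigma$, the field $e=-\nabla W_\sigma$ has unit length and straight integral curves (Lemma~\ref{lem:routes}).

Let $U$ be the set where the previously chosen bumps have positive sum. We select a smooth part $T$ of $\partial U$ across which $e$ enters $U$ transversally, and use the coordinates
\[
x=\Phi(q,t)=q-te(q),\qquad q\in T.
\]
Let $\ell(q)$ be the length for which the backward ray from $q$ remains in $P_\sigma\setminus\bar U$. The beam is a small multiple of
\begin{equation}\label{eq:beam}
\begin{split}
\psi&=\exp(-\alpha W_\sigma)\,f(b)\,f\!\left(\frac{t+2\nu}{\nu^4}\right),\\
b&=\ell(q)-\frac{\mu}{\omega(q)}-t.
\end{split}
\end{equation}
Here $\mu,\nu>0$, and $\omega$ is a polynomial that is positive on $T$ and zero on $\bar T\setminus T$. Lemma~\ref{lem:beam} specifies these choices.

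\emph{Collectors.} A \emph{cell} is a nonempty set
\[
\Gamma=Q_a\cap\big(hi+(-h,h)^n\big),\qquad i\in\mathbb Z^n.
\]
Its \emph{color} is $(a,i\bmod3)$. There are $J=3^nM$ colors, and distinct cells of one color are at least $h$ apart. Write $\Gamma=\bigcap_l\{b_l>0\}$ with nonconstant affine $b_l$. The collector of $\Gamma$ with pole $z\in\Gamma$ is a small multiple of
\begin{equation}\label{eq:collector}
\psi_\Gamma(x)=\exp(-\alpha|x-z|^2)\prod_l f(b_l(x)).
\end{equation}

\begin{remark}
Each bump has its own parameters. Their roles are as follows.
\begin{itemize}
\item A large $\alpha$ makes a beam or collector subharmonic outside a compact set that earlier bumps already cover.
\item Beams carry trajectories over long distances. They meet earlier regions only where their rays enter those regions, so they leave gaps where sliding would occur.
\item Decreasing $\mu$ narrows the gaps without making the formulas more complex.
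\item Collectors fill the gaps. Their weights decrease rapidly with color, which limits the distance traveled before capture to $O(h)$.
\end{itemize}
\end{remark}

\section{Near-Optimal Almost Everywhere Navigation Using Density Functions}\label{sec:main}

We use the controller of \cite{zheng},
\begin{equation}\label{eq:flow}
\dot x=k(x)=\nabla\rho(x).
\end{equation}
Our density is smooth at the origin, so no local modification is needed.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\bar B_{2\delta}\subset\Omega$, and let $0<\eps\le1$. There is a function $\rho\in C^\infty(\R^n)$, given by a sum of bumps that is locally finite in $\Omega$, with the following properties.
\begin{enumerate}
\item[(a)] $\rho>0$ on $\Omega$ and $\rho=0$ elsewhere. On $\Omega\setminus B_\delta$, we have $\Delta\rho>0$ and $\nabla\cdot(k\rho)>0$.
\item[(b)] All critical points in $\Omega$ are nondegenerate, and the origin is the only local maximum in $\Omega$. Every trajectory of \eqref{eq:flow} from $\Omega$ stays in a compact subset of $\Omega$. The basin of the origin is open and has full measure in $\Omega$.
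\item[(c)] For every $x\in\Omega$, the trajectory from $x$ satisfies
\[
\int_0^\infty|\dot x|\,dt\le d(x)+\eps\min\{d(x),\delta\}.
\]
\item[(d)] If the environment is polyhedral, then $\rho$ has at most $C\eps^{1-n}$ terms and at most $C\eps^{1-n}$ critical points in $\Omega$, where $C$ depends only on $\Omega$ and $\delta$.
\end{enumerate}
In particular, \eqref{eq:flow} solves Problem~\ref{prob}.
\end{theorem}

The proof is given in the Appendix. Algorithm~\ref{alg} summarizes one stage of the construction, which starts from $F=\psi_0$. A polyhedral environment needs one stage. A general $\Omega$ is exhausted by a sequence of stages.

\begin{algorithm}
\caption{Extension of a density to $\Omega'$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} density $F$, domain $\Omega'$, mesh size $h$
\For{each route, in order of increasing number of indices}
\State add a small multiple of its beam \eqref{eq:beam} to $F$
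\EndFor
\State retain the cells not contained in $\{F>0\}$
\For{each color}
\State add small collectors \eqref{eq:collector} for its retained cells
\EndFor
\State \textbf{return} $F$
\end{algorithmic}
\end{algorithm}

\subsection{Characteristics of Near-Optimal Feedback}

The growing number of critical points in Theorem~\ref{thm:main}(d) is necessary, even for feedback that is not a gradient.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] For each $p\in\Sigma$, there are $C_p,\eps_p>0$ such that every solution of Problem~\ref{prob} with $\eps\le\eps_p$ has an equilibrium within distance $C_p\eps$ of $p$.
\item[(b)] If $\mathcal H^s(\Sigma)>0$ for some $s>0$, there is $c>0$ such that, for all small $\eps$, every solution has at least $c\eps^{-s}$ equilibria in $\Omega$.
\item[(c)] If the environment is polyhedral and $\Sigma\ne\emptyset$, then $\mathcal H^{n-1}(\Sigma)>0$. Hence the least number of equilibria in $\Omega$ among solutions of Problem~\ref{prob} is $\Theta(\eps^{1-n})$ as $\eps\to0$.
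\end{enumerate}
\end{theorem}

One obstacle is enough to produce a ridge. For $X=(-4,4)^n$ and $X_u=[1,2]\times[-1,1]^{n-1}$, shortest routes leave $(3,0,\dots,0)$ toward different sides of the box, so part (c) applies.

\subsection{Comparison to Navigation Functions and Earlier Densities}

The sphere-world NFs of \cite{kr} have one saddle per obstacle. By Theorem~\ref{thm:lower}(a), no family with a bounded number of equilibria can approach length ratio one when $\Sigma$ is infinite. Tuning these NFs therefore cannot give Theorem~\ref{thm:main}(c) in such an environment.

The single-product density of \cite{zheng} needs conditions on the obstacles or their sensing regions even for a.e. navigation. In the notation of that paper, take $n=2$ and
\[
h_1(x)=(|x|^2-4)^2-1+100f(-x_1),\qquad s_1=h_1-1.
\]
The obstacle $\{h_1\le0\}$ is C-shaped, with an opening along the negative $x_1$ axis. For all values of the tuning parameters $\alpha$ and $\theta$, that density is radial on $\{x_1>0\}$. A trajectory starting near $(4,0)$ stays on its ray, so it either collides or fails to converge. A related dependence on the sensing region is reported in the simulations of \cite{zheng}. Theorem~\ref{thm:main} has no such condition, but it uses a global map and a more elaborate formula.

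\section{Application to Robotic Systems}\label{sec:applications}

\subsection{Constrained Control}

For $\kappa>0$, the smooth feedback
\[
u=u_{\max}\frac{\nabla\rho}{\sqrt{\kappa^2+|\nabla\rho|^2}}
\]
satisfies $|u|\le u_{\max}$ and has the same paths as \eqref{eq:flow}. Fix $x\notin\bar B_\delta$ in the basin of the origin. The gradient is bounded away from zero on its path to $\bar B_\delta$, and the rest of the path has length at least $\delta$. As $\kappa\to0$, the time to reach $\bar B_\delta$ therefore tends to a limit that exceeds the optimal value $(d(x)-\delta)/u_{\max}$ by at most $\eps\delta/u_{\max}$. This limit need not be uniform in $x$.

\subsection{Teams of Translating Robots}

Consider $N$ velocity-controlled convex polytopes translating in a convex polytopal room in $\R^3$ among polytopal obstacles. Each collision condition is a finite union of closed convex polyhedra in $\R^{3N}$. For a collision-free goal, Theorem~\ref{thm:main} gives a smooth centralized controller with $O(\eps^{1-3N})$ terms. Its joint paths are within a factor $1+\eps$ of optimal in configuration space.

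\section{Conclusions}\label{sec:conclusion}

For a single integrator in a bounded workspace, gradient feedback from a density can combine safety, a.e. convergence, and uniformly near-optimal path length among arbitrary closed obstacles. In polyhedral environments with a ridge, the necessary and sufficient number of equilibria has order $\eps^{1-n}$. We have not proved a matching upper bound for curved obstacles. We also make no claim of numerical efficiency: the constants are not computed, and the weights span many orders of magnitude.

\section{Appendix}

A semialgebraic set has \emph{complexity} at most $N$ if it is described by at most $N$ polynomials of degree at most $N$. The complexity of a function is that of its graph. For a finite sum of bumps, complexity bounds the numbers of terms and factors, and the complexities of all $D,W,b_l$. It does not depend on the values of real coefficients. We use three standard facts.

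\begin{enumerate}
\item[(F1)] A fixed first-order formula applied to semialgebraic data gives a semialgebraic set. Finitely many semialgebraic sets and functions admit a compatible finite smooth semialgebraic stratification, with the functions smooth on the strata. In both operations, the resulting complexity is bounded in terms of that of the data. Boundaries of semialgebraic sets have dimension at most $n-1$ \cite{bcr}.
\item[(F2)] For $h\le1$, a bounded semialgebraic set of dimension at most $n-1$ is covered by $Ch^{1-n}$ balls of radius $h$. The constant depends only on $n$ and on bounds for its complexity and diameter \cite{yomdin}.
\item[(F3)] The real field with exponentiation is o-minimal \cite{wilkie}. Its definable families admit definable choice and have uniformly bounded numbers of connected components. A definable family of functions of one variable is piecewise $C^1$ and monotone, with uniformly boundedly many pieces \cite{dries}.
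\end{enumerate}

An \emph{arc of $H$} is a compact piece of a forward trajectory of $\nabla H$. A nonconstant arc can be parametrized by $s=H$. Thus, if $|\nabla H|\ge g(H)$ on a Borel set $A$ and $H(A)$ lies in an interval $I$, then
\begin{equation}\label{eq:length}
\text{total length of the arc in }A\le\int_I\frac{ds}{g(s)}.
\end{equation}
This counts all visits to $A$ together.

\begin{lemma}\label{lem:talweg}
Let $F$ be a finite sum of bumps and $\Gamma$ a bounded open semialgebraic set, both of complexity at most $N$. Put
\[
g(s)=\inf\{|\nabla F(x)|:x\in\Gamma,\ F(x)=s\},
\]
with $\inf\emptyset=\infty$. Then $\int_0^\infty ds/g(s)\le C\operatorname{diam}\Gamma$, and $F$ has at most $C$ isolated critical points in $\Gamma$, where $C=C(n,N)$.
\end{lemma}

{\bf Proof:} We follow \cite{dacunto}. All such pairs $(F,\Gamma)$ belong to one definable family, which gives the second claim. Add a parameter $\kappa>0$. For $s\in F(\Gamma)$, choose $\gamma(s)\in\Gamma$ definably with
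\[
F(\gamma(s))=s,\qquad |\nabla F(\gamma(s))|<g(s)+\kappa.
\]
The coordinates of $\gamma$ have uniformly boundedly many monotone $C^1$ pieces, so $\int|\gamma'|\le C\operatorname{diam}\Gamma$. On each piece, $1=\nabla F(\gamma)\cdot\gamma'\le(g+\kappa)|\gamma'|$. Divide by $g+\kappa$, integrate, and let $\kappa\downarrow0$. \hfill$\square$

\begin{lemma}\label{lem:low}
Let $F$ be a nonzero finite sum of bumps and let $\kappa>0$. For all sufficiently small $\eta>0$, $F$ has no critical value in $(0,\eta]$, and the following holds. For each $\eta'\in(0,\eta)$, there is $\beta>0$ such that every arc of every smooth $H$ has length at most $\kappa$ in
\[
\{\eta'\le H\le\eta,\quad |H-F|+|\nabla H-\nabla F|\le\beta\}.
\]
In particular, its length in $\{0<H\le\eta,\ H=F,\ \nabla H=\nabla F\}$ is at most $\kappa$.
\end{lemma}

{\bf Proof:} Apply Lemma~\ref{lem:talweg} on a ball containing the support of $F$. Since $\nabla F=0$ on $\{F=0\}$, we have $g(s)\to0$ as $s\downarrow0$. By (F3) and integrability of $1/g$, the function $g$ is positive and nondecreasing on some $(0,s_0]$. Take $\eta\le s_0/2$ and $\beta=\frac12\min\{\eta',g(\eta'/2)\}$. On the displayed set, $H/2\le F\le s_0$, so $|\nabla H|\ge g(H/2)/2$. By \eqref{eq:length}, the length is at most $\int_0^\eta2\,ds/g(s/2)$, which tends to zero with $\eta$. The last claim follows by letting $\eta'\downarrow0$. \hfill$\square$

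In the next three lemmas, $\Omega'$, $d'$, and the routes are as in Section~\ref{sec:construction}.

\begin{lemma}\label{lem:routes}
The sets $P_\sigma$ cover $\Omega'$, and $d'\le W_\sigma<d'+h$ on $P_\sigma$. Both $P_\sigma$ and $W_\sigma$ are semialgebraic, with complexity bounded independently of $h$. The function $W_\sigma$ is convex and $1$-Lipschitz. Outside $G_\sigma$ it is $C^1$, and $e=-\nabla W_\sigma$ is a unit vector.

For $x\in P_\sigma\setminus G_\sigma$, the half-line from $x$ in direction $e(x)$ has a first point $y$ in $G_\sigma$. The segment $[x,y]$ lies in $P_\sigma$, and $e$ is constant on $[x,y)$. If $\sigma$ has more than one index, then $P_\sigma\cap G_\sigma\subset P_{\sigma^-}$.
\end{lemma}

We call $[x,y)$ the \emph{ray} of $x$.

{\bf Proof:} Divide a path from $0$ to $x$ into pieces lying in single polytopes, and replace them by chords. If a polytope is used twice, shortcut within it. The resulting polygon follows a route and is no longer than the path. Hence $d'$ is semialgebraic, and (F1) gives the complexity claim.

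Starting with a path shorter than $d'(x)+h/2$ and moving the vertices into the sets $G_\sigma$ adds less than $h/2$. This proves the covering claim. Conversely, on the last polytope of $\sigma$, $W_\sigma$ is the length of a polygon in $\Omega'$, so $W_\sigma\ge d'$.

Convexity and the Lipschitz bound follow inductively from \eqref{eq:W}. At $x\notin G_\sigma$, a minimizer $y'$ gives a smooth upper support $W_{\sigma^-}(y')+|\cdot-y'|$. A convex function with such supports is $C^1$, and $e(x)$ points toward $y'$. Along $[x,y']$, $W_\sigma$ decreases at unit rate. Thus $e$ is constant before $G_\sigma$ is reached, and $W_\sigma-d'$ does not increase. For a route with one index, the same statements hold with $y'=0$. Finally, $W_\sigma=W_{\sigma^-}$ on $G_\sigma$ by the Lipschitz bound, which gives the last claim. \hfill$\square$

We will check subharmonicity through
\[
\Delta\psi/\psi=|\nabla\log\psi|^2+\Delta\log\psi.
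\]
This is positive for all large $\alpha$, uniformly in $b>0$, whenever
\begin{equation}\label{eq:sub}
\begin{split}
|\nabla\log\psi|&\ge K^{-1}(\alpha+b^{-2}),\\
|\Delta\log\psi|&\le K(\alpha+b^{-3}),
\end{split}
\end{equation}
with $K$ independent of $\alpha$. The root satisfies \eqref{eq:sub} on $\delta\le|x|<2\delta$, with $b=4\delta^2-|x|^2$. We fix its $\alpha$ accordingly.

A finite sum of bumps $F$ is \emph{admissible} if it equals $\psi_0$ near $\bar B_\delta$, satisfies $\Delta F>0$ on $\{F>0\}\setminus B_\delta$, and has only nondegenerate critical points in $\{F>0\}$. The root is admissible. A level $\eta>0$ is \emph{low} for $F$ if $F>\eta$ on $\bar B_\delta$ and $F$ has no critical value in $(0,\eta]$.

The \emph{loss} of a path in $\Omega'$ from $x$ to $y$ is
\[
\text{length}-d'(x)+d'(y).
\]
It is additive, nonnegative, and at most twice the length. Let $\cL(F,\eta)$ be the supremum of the losses of arcs of $F$ in $\{0<F\le\eta\}$.

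\begin{lemma}[Adding a beam]\label{lem:beam}
Let $F$ be admissible, with $U=\{F>0\}\subset\Omega'$ and low level $\eta$. Fix a route $\sigma$ and finitely many open subsets of $P_\sigma\setminus G_\sigma$, each containing a point whose ray meets $U$. There is a bump $\psi$, possibly zero, such that for all small $c>0$ the function $H=F+c\psi$ satisfies:
\begin{enumerate}
\item[(i)] $H$ is admissible, $\eta$ is low for $H$, and $H<\eta/4$ on $\operatorname{supp}\psi$;
\item[(ii)] $\{H>0\}$ lies in $\Omega'$ and meets each given open set;
\item[(iii)] $\cL(H,\eta)\le\cL(F,\eta)+2h$.
\end{enumerate}
The complexity of $\psi$ is bounded in terms of $\Omega'$ and the complexity of $F$ alone.
\end{lemma}

{\bf Proof:} We drop the subscript $\sigma$. The parameters are chosen in the order $\mu,\alpha,\eta_*,\nu,c$, where $\eta_*$ is an auxiliary level.

\emph{Step 1: the entry surface.} For $q\in(\partial U\cap P)\setminus G$, put
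\[
\ell(q)=\sup\{t\ge0:q-se(q)\in P\setminus\bar U\text{ for }0<s<t\}.
\]
By (F1), there is a closed semialgebraic set $Z$, of bounded complexity and dimension at most $n-2$, such that near each point of $\partial U\setminus Z$:
\begin{itemize}
\item $\partial U$ is a smooth hypersurface, on which $W,e,\ell$ are smooth where defined;
\item this hypersurface is contained in or disjoint from each of $P$, $G$, $\{\ell>0\}$, the zero sets of the functions $b_l$ in $F$, and the set where $e$ is tangent to it.
\end{itemize}
We may enlarge $Z$ to the zero set of a polynomial $\omega\ge0$ of bounded degree, still of dimension at most $n-2$. Indeed, each of the $n$ coordinate projections of $Z$ to $\R^{n-1}$ lies in the zero set of a nonzero polynomial of bounded degree. Take the sum of their squares.

Set $T=\{\ell>0\}\setminus Z$. It is open and closed in $\partial U\setminus Z$, so $T\cap\{\omega\ge r\}$ is compact for $r>0$.

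The field $e$ is transversal to $T$. Otherwise it would be tangent near some $q\in T$, and would have an integral curve in $T$ through $q$. The $1$-Lipschitz function $W$ decreases at unit rate on this curve, so the curve is straight. This contradicts $\ell(q)>0$. Consequently, near $T$, the side $t>0$ of $\Phi(q,t)=q-te(q)$ is outside $\bar U$, and the side $t<0$ is in $U$.

We have $W(\Phi(q,t))=W(q)+t$ for small negative $t$, and also for all $t\ge0$ by convexity and the Lipschitz bound. The backward ray avoids the convex set $G$, so $e$ is constant on it. Transversality makes $\Phi$ a local diffeomorphism at $t=0$, and hence $W$ is smooth near $T$. Since $I+t\nabla^2W$ is invertible for $t\ge0$, $\Phi$ is also a local diffeomorphism for $t>0$. It is injective on $\{0\le t<\ell(q)\}$, because $q$ is the first point of the ray in $\bar U$.

\emph{Step 2: coverage.} A given open set that meets $\bar U$ already meets $U$. Any other contains a nonempty open set of points whose rays meet $U$. The rays through $Z$ cover a set of dimension at most $n-1$. We can therefore choose one of these points whose ray first meets $\bar U$ outside $Z$. It equals $\Phi(q,t)$ with $q\in T$ and $0<t<\ell(q)$. Fix $\mu$ so small that $b>0$ in \eqref{eq:beam} at the finitely many chosen points.

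The set $T_\mu=\{q\in T:\ell-\mu/\omega\ge-2\}$ is compact. The map $\Phi$ is a diffeomorphism on a neighborhood of the compact set
\[
\{q\in T_\mu,\quad 0\le t\le\max(0,\ell-\mu/\omega)\}.
\]
For small $\nu$, formula \eqref{eq:beam} thus defines a bump of bounded complexity, supported in
\[
S=\Phi\{-2\nu\le t\le\ell-\mu/\omega\}\subset P.
\]
This proves (ii). If $S$ is empty, take $\psi=0$.

\emph{Step 3: differential inequalities.} Consider a bump of $F$ whose support contains $q\in T$. At least one of its functions $b_l$ vanishes at $q$. Each such function vanishes on $T$ near $q$, has nonzero gradient, and is positive on the side of $U$. On that side, the logarithmic derivative of the bump along $e$ is at least a positive multiple of $t^{-2}$, while its logarithm is $O(1/|t|)$. Summing and using compactness, we find $a>0$ with
\begin{equation}\label{eq:old}
e\cdot\nabla F\ge aF\log^2F\quad\text{in $U$ near $T_\mu$}.
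\end{equation}

We have $e\cdot\nabla W=e\cdot\nabla t=-1$ and $e\cdot\nabla b=1$, and $b$ is bounded above. For small $\nu$, on $\{\psi>0,\ t\ge-\nu\}$,
\begin{equation}\label{eq:new}
e\cdot\nabla\log\psi\ge\alpha+b^{-2}-\nu^2\ge\alpha+\tfrac12b^{-2}.
\end{equation}
The first two derivatives of $\nu^4/(t+2\nu)$ are bounded there uniformly in $\nu$. Hence \eqref{eq:sub} holds with $K$ independent of $\alpha$ and $\nu$, and $\Delta\psi>0$ there for large $\alpha$.

Given $\alpha$, take $\eta_*<\min\{1,\eta/4\}$ with $a\log^2\eta_*\ge\alpha$. Take $\nu$ so small that $F<\eta_*/2$ on $S$ and \eqref{eq:old} holds on $S\cap U$. The set $S\cap\{t\le-\nu\}$ is compact in $U\setminus\bar B_\delta$. For small $c$, on this set we have
\[
c\psi\le F,\qquad c|\nabla\psi|\le\tfrac12e\cdot\nabla F,\qquad \Delta H>0,
\]
and $H<\eta_*$ on all of $S$. Together with \eqref{eq:old} and \eqref{eq:new}, this gives $e\cdot\nabla H>0$ and $\Delta H>0$ wherever $\psi>0$. Elsewhere $H$ and $F$ have the same derivatives. This proves (i).

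\emph{Step 4: loss.} Above level $\eta_*$, an arc of $H$ is an arc of $F$. It suffices to bound the loss of an arc in $\{0<H\le\eta_*\}$ by $2h$. We divide this set into four parts.

Outside $S$, the length tends to zero with $\eta_*$ by Lemma~\ref{lem:low}.

On $S\cap\{F\ge c\psi\}$, Step 3 gives $|\nabla H|\ge\frac a4H\log^2H$. By \eqref{eq:length}, the length there is at most $4/(a|\log\eta_*|)$.

On $\{F<c\psi\}$ we have $t>-\nu$. The function $V=-\log(H/c)$ decreases along the arc, and on this set
\begin{equation}\label{eq:V}
|V-\alpha W-b^{-1}|\le1,\qquad
|\nabla V|\ge\max\{\alpha,\tfrac14b^{-2}\}.
\end{equation}
The bound by $\alpha$ uses $e\cdot\nabla F\ge\alpha F$ on $S$. Let $\bar W=\sup_PW$. In the part where $b\le\alpha^{-2/3}$, the length is at most
\[
\int_0^\infty\frac{4\,dv}{\max\{\alpha^{2/3},\,v-\alpha\bar W-1\}^2}
=O(\alpha^{-1/3}).
\]

The remaining part is the \emph{core} $\{F<c\psi,\ b>\alpha^{-2/3}\}$. There $|V/\alpha-W|\le2\alpha^{-1/3}$. If the arc visits the core, let $x,y$ be its positions at the infimum and supremum of the visiting times. By \eqref{eq:V} and Lemma~\ref{lem:routes}, its length in the core is at most
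\[
\frac{V(x)-V(y)}{\alpha}\le d'(x)-d'(y)+h+4\alpha^{-1/3}.
\]
If $\kappa$ bounds the total length in the other three parts, the loss is at most $h+4\alpha^{-1/3}+2\kappa$. This is below $2h$ when $\alpha$ is large and then $\eta_*$ is small. \hfill$\square$

\begin{lemma}[One stage]\label{lem:stage}
Let $F$ be admissible, with $\{F>0\}\subset\Omega'$ and low level $\eta$. There are $C,h_0>0$ such that, for each $h\le h_0$, one can add at most $Ch^{1-n}$ bumps to obtain an admissible $H$ satisfying:
\begin{enumerate}
\item[(i)] $\{H>0\}=\Omega'$, and $H<\eta/2$ on $\operatorname{supp}(H-F)$;
\item[(ii)] $\cL(H,\eta/2)\le\cL(F,\eta)+Ch$;
\item[(iii)] $H$ has at most $Ch^{1-n}$ critical points in $\Omega'$.
\end{enumerate}
Moreover, any prescribed $C^r$ norm of $H-F$ can be made arbitrarily small.
\end{lemma}

{\bf Proof:} \emph{Step 1: beams that meet every cell.} For each cell $\Gamma$, choose a route with $\Gamma\cap P_\sigma\ne\emptyset$, and assign this open set to $\sigma$. Process the assignments from longer routes to shorter ones, as follows.

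If a set $O$ assigned to $\sigma$ lies in $G_\sigma$, pass it to $\sigma^-$, as Lemma~\ref{lem:routes} permits. Otherwise keep $O\setminus G_\sigma$ for $\sigma$. If $\sigma$ has one index, its rays end at $0$ and so meet $\{F>0\}$. If it has more, choose $x\in O\setminus G_\sigma$ and a point $x+te(x)$ of its ray in $P_{\sigma^-}$. Near $x$, the map $y\mapsto y+te(y)$ is continuous, and it is injective because $e$ is constant on rays. By invariance of domain, it maps a small neighborhood of $x$ in $O$ onto an open subset of $P_{\sigma^-}$. Assign that subset to $\sigma^-$.

Now apply Lemma~\ref{lem:beam} to the kept sets, from shorter routes to longer ones. The assignments ensure its hypothesis at each step. The number of routes does not depend on $h$. We obtain an admissible $F_0$, of complexity bounded independently of $h$, such that $U_0=\{F_0>0\}$ meets every cell. The level $\eta$ is low for $F_0$, we have $F_0<\eta/4$ on the supports of the new beams, and
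\begin{equation}\label{eq:beamloss}
\cL(F_0,\eta)\le\cL(F,\eta)+Ch.
\end{equation}

\emph{Step 2: collectors.} Retain the cells not contained in $U_0$. Each is connected and meets $U_0$, so it meets $\partial U_0$. By (F2), there are at most $Ch^{1-n}$ retained cells. Each contains a zero of $F$. If $h_0$ is small in terms of $F$ and $\eta$, then $F<\eta/4$, and hence $F_0<\eta/4$, on their closures.

For a retained cell, choose $\bar B(z_0,2r)\subset\Gamma\cap U_0$ and let $z\in B(z_0,r)$. From \eqref{eq:collector},
\[
(z-x)\cdot\nabla\log\psi_\Gamma
=2\alpha|x-z|^2+\sum_l\frac{b_l(z)-b_l(x)}{b_l(x)^2}.
\]
Each summand is at least $b_l(z)/(2b_l(x)^2)-1/(2b_l(z))$. Thus, for large $\alpha$, \eqref{eq:sub} holds on $\Gamma\setminus B(z_0,2r)$ with $b=\min_lb_l$, uniformly in $z$. Fix $\alpha$ so that $\Delta\psi_\Gamma>0$ there. On the remaining closed ball, the existing density has positive Laplacian. Adding $c\psi_\Gamma$ with small $c$ therefore preserves strict subharmonicity.

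Varying $(c,z)$ multiplies the collector by $\exp(a_0+a\cdot x)$, with $(a_0,a)$ ranging over an open set. At every $x\in\Gamma$, the derivative of its gradient with respect to $(a_0,a)$ is surjective. By the parametric Sard theorem, almost every $(c,z)$ makes all critical points of the sum in $\Gamma$ nondegenerate. Outside $\Gamma$, no derivative changes. We can thus add the collectors one at a time, with arbitrarily small weights, while preserving admissibility.

\emph{Step 3: weights.} Number the colors $1,\dots,J$. Let $F_j$ be the sum after color $j$ has been added, and let $H=F_J$. Once $F_j$ is fixed, for $0\le j<J$, choose a level $\eta_j$ as in Lemma~\ref{lem:low} for $F_j$ and $\kappa=h/2$. Arrange that
\[
\eta/2>\eta_0>\dots>\eta_{J-1}>\eta_J:=0.
\]
For $1\le j<J$, require all later weights to be so small that $\sup(|H-F_j|+|\nabla H-\nabla F_j|)$ is below the tolerance $\beta$ of Lemma~\ref{lem:low} for $F_{j-1}$ and the interval $[\eta_j,\eta_{j-1}]$.

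We also require $H-F_0$ to be so small in $C^1$ that arcs of $H$ in $\{\eta_0\le H\le\eta/2\}$ have loss at most $\cL(F_0,\eta)+h$. This is possible because $\nabla F_0\ne0$ on the compact set $\{\eta_0/4\le F_0\le\eta\}$. The arcs in question have bounded length. By Gronwall's inequality, their unit-speed parametrizations are uniformly close to arcs of $F_0$ of the same length in that set.

Each requirement restricts only weights that have not yet been chosen. Taking the weights small also gives (i) and the final assertion of the lemma.

\emph{Step 4: length and critical points.} A cell meets at most $J$ cells. On each cell, $H$ therefore agrees with a sum of bumps whose complexity is bounded independently of $h$ and of the weights. By Lemma~\ref{lem:talweg} and \eqref{eq:length}, every arc has total length at most $Ch$ in that cell, and the cell contains at most $C$ critical points. Critical points in $\Omega'$ outside the retained cells are critical points of $F_0$ in $U_0$, and their number is bounded by Lemma~\ref{lem:talweg}. This proves (iii).

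Consider the part of an arc with $\eta_j<H\le\eta_{j-1}$. Outside the cells of color $j$, the functions $H-F_{j-1}$ and $H-F_j$ agree, as do their gradients. By Lemma~\ref{lem:low}, the length outside these cells is at most $h/2$. Since they are $h$ apart, this part of the arc visits at most one of them. Its length is therefore at most $(C+1)h$.

Summing over the $J$ colors bounds the length, and hence the loss, below level $\eta_0$ by a constant times $h$. Step 3 and \eqref{eq:beamloss} now give (ii). \hfill$\square$

{\bf Proof of Theorem~\ref{thm:main}:} We first construct $\rho$ so that every arc in $\Omega$ has loss at most $\eps\delta$ with respect to $d$.

In the polyhedral case, apply Lemma~\ref{lem:stage} with $\Omega'=\Omega$, $F=\psi_0$, and a fixed low level. Arcs of $\psi_0$ are radial and have zero loss. The choice $h=\eps\min\{h_0,\delta/C\}$ gives the loss bound and (d).

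In general, put $\eps_j=2^{-j}\eps\delta/3$. There are connected finite unions of open cubes $\Omega_j$, compactly contained in $\Omega$ and increasing to $\Omega$, which contain $\bar B_{2\delta}$ and whose geodesic distances satisfy
\begin{equation}\label{eq:exhaust}
d\le d_j\le d+\eps_j\quad\text{on }\Omega_j.
\end{equation}
To see this, cover a given compact subset of $\Omega$ by finitely many cubes of diameter at most $\eps_j/3$ with closures in $\Omega$. Join each center $z$ to $0$ by a path shorter than $d(z)+\eps_j/3$. Cover these paths by finitely many such cubes centered on them. From any point $y$ of one of the paths, the remaining length is at most $d(y)+\eps_j/3$. This gives \eqref{eq:exhaust}.

Start with $\rho_0=\psi_0$. Given $\rho_{j-1}$, Lemma~\ref{lem:low} provides a low level $\lambda_j$ with $\cL(\rho_{j-1},\lambda_j)\le\eps_j$ relative to $d_j$. We may assume $\lambda_j\downarrow0$. Apply Lemma~\ref{lem:stage} on $\Omega_j$, with $Ch\le\eps_j$, to obtain $\rho_j$ with $\|\rho_j-\rho_{j-1}\|_{C^j}\le2^{-j}$.

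Below level $\lambda_j/2$, an arc of $\rho_j$ has loss at most $3\eps_j$ relative to $d$, by \eqref{eq:exhaust}. Above that level, it is an arc of $\rho_{j-1}$. Its total loss is therefore at most $\sum_i3\eps_i=\eps\delta$.

The limit $\rho$ is smooth on $\R^n$ and positive exactly on $\Omega$. By Lemma~\ref{lem:stage}(i), $\rho=\rho_j$ on $\{\rho>\lambda_j\}$. Thus the sum is locally finite in $\Omega$. It inherits the loss bound, strict subharmonicity outside $B_\delta$, and nondegeneracy.

In both cases, (a) follows from
\[
\nabla\cdot(\rho\nabla\rho)=|\nabla\rho|^2+\rho\Delta\rho.
\]
The trajectory from $x\in\Omega$ stays in the compact set $\{\rho\ge\rho(x)\}\subset\Omega$. The loss bound gives length at most $d(x)+\eps\delta$. If $d(x)<\delta$, the trajectory is radial and has length $d(x)$. This proves (c).

Every trajectory has finite length, so it converges to a critical point in $\Omega$. The origin is a nondegenerate maximum and has an open basin. Every other critical point lies outside $B_\delta$, so its Hessian has positive trace. It is therefore not a local maximum, and its stable manifold has dimension at most $n-1$. There are countably many such points, which proves (b). \hfill$\square$

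{\bf Proof of Theorem~\ref{thm:lower}:} Fix $p\in\Sigma$ and $\bar B(p,r)\subset\Omega\setminus\{0\}$. For $x\in B(p,r)$,
\[
d(x)=\min_{|y-p|=r}\{d(y)+|x-y|\}.
\]
Let $E(x)$ be the set of unit directions from $x$ to the minimizers. It is nonempty, compact, and upper semicontinuous in $x$. Differentiating a minimum over a compact family of smooth functions gives
\begin{equation}\label{eq:danskin}
d(x+y)=d(x)-\max_{e\in E(x)}e\cdot y+o(|y|).
\end{equation}
Thus $x\in\Sigma$ exactly when $E(x)$ has more than one element.

(a) Put $E=E(p)$, $\chi(y)=\max_{e\in E}e\cdot y$, and $D=\max_{\bar B(p,r)}d$. For a solution of Problem~\ref{prob}, every initial piece of a.e. trajectory from $B(p,r)$ has loss at most $D\eps$ relative to $d$. By continuous dependence, this holds for every trajectory piece contained in $B(p,r)$.

Let $R=A\eps<r/2$, and suppose that $\bar B(p,2R)$ contains no equilibrium. For $|y|\le1$, follow the trajectory from $p+Ry$ for length $R$. Write its endpoint as $p+R(y+w(y))$. Then $w$ is continuous and $|w|\le1$. Given $\beta>0$, the loss bound and \eqref{eq:danskin} imply
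\[
\chi(y+w(y))\ge\chi(y)+1-\beta,
\]
provided $A$ is large and then $\eps$ is small. These choices do not depend on the feedback. A vector $e\in E$ attaining the left side satisfies $e\cdot w(y)\ge1-\beta$, and so
\begin{equation}\label{eq:select}
|w(y)-e|\le\sqrt{2\beta},\qquad e\cdot y\ge\chi(y)-\beta.
\end{equation}

Choose $q$ in the relative interior of the convex hull of $E$. Since $E$ contains distinct unit vectors, $|q|<1$. Let $Y$ be the span of $E-q$, with orthogonal projection $\pi$. There is $a>0$ such that $\chi(y)-q\cdot y\ge a$ for all unit $y\in Y$. Fix $\beta$ with
\[
\beta+\sqrt{2\beta}<\min\{a,1-|q|\}.
\]
By \eqref{eq:select}, the field $\pi(w(y)-q)$ points strictly outward on the unit sphere of $Y$. By Brouwer's theorem, it vanishes somewhere in the unit ball of $Y$. At that point,
\[
1-|q|\le|e-q|=|\pi(e-w(y))|\le\sqrt{2\beta},
\]
a contradiction. This proves (a) with $C_p=2A$.

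(b) Let $\Sigma_N$ consist of the ridge points for which (a) holds with $C_p=N$ and $\eps_p=1/N$. These sets cover $\Sigma$, so one has positive $s$-dimensional Hausdorff content. For $\eps\le1/N$, it is covered by the closed balls of radius $N\eps$ about the equilibria. Their number is therefore at least $c\eps^{-s}$.

(c) Write $\Omega=Q_1\cup\dots\cup Q_M$, and take $r$ so small that $\bar B(p,r)$ lies in one polytope $Q_a$. Consider a sequence of at most $M+1$ polytopes ending in $Q_a$. When polygons from $0$ with successive edges in these polytopes exist, the infimum of their lengths is a convex function of the endpoint. By the shortcutting argument of Lemma~\ref{lem:routes}, $d$ is the minimum of these finitely many functions on $Q_a$.

For distinct $e,e'\in E(p)$, the same function cannot attain this minimum at both $p+re$ and $p+re'$. Otherwise $d(p+r(e+e')/2)\le d(p)-r$, contradicting the Lipschitz bound. Hence $E(p)$ is finite.

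Choose disjoint open neighborhoods of its elements. Their union contains $E(x)$ for all $x$ near $p$. Take distinct $e_1,e_2\in E(p)$ and put $x_i=p+te_i$ for small $t>0$. The equality case of the triangle inequality gives $E(x_i)=\{e_i\}$.

Every sufficiently small translate of $[x_1,x_2]$ meets $\Sigma$. Otherwise $E$ would be single-valued and continuous along it, with endpoint values in different chosen neighborhoods. The orthogonal projection of $\Sigma$ along $x_2-x_1$ therefore contains an open subset of a hyperplane. Thus $\mathcal H^{n-1}(\Sigma)>0$. Part (b) and Theorem~\ref{thm:main}(d) complete the proof. \hfill$\square$

\end{document}
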